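# Does Muon need smoothness or large batches?

Claude

*Autonomous unpublished manuscript*

**Abstract.** General convergence guarantees for Muon and its Schatten-$p$ relatives assume a smooth loss. On convex problems with bounded variance, they also degrade from $N^{-1/2}$ to $N^{-1/3}$ as $p\to\infty$. We remove both restrictions without smoothing or clipping the update. For every norm on $\mathbb R^D$, a slightly randomized method with batch size one minimizes nonsmooth convex functions at the rate $\tilde O((D/N)^{1-1/r})$, assuming only an $r$-th moment of the gradients, $r\in(1,2]$. The exponent is optimal, and for the sign update so is the dependence on $D$. With a random stepsize and bounded variance, Muon finds $(\delta,\epsilon)$-Goldstein stationary points of nonconvex Lipschitz functions in $\tilde O(D\delta^{-1}\epsilon^{-3})$ steps. The proofs run the optimizer backward in time. The same argument shows that fictitious play in random order attains Karlin's rate, up to a logarithm, in every finite zero-sum game.

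## 1 Introduction

Muon [Jordan et al., 2024] steps along the polar factor of its momentum, the steepest direction in the Schatten-$\infty$ norm. Pethick [2026] asks when a smaller Schatten-$p$ norm is preferable. For smooth convex losses with bounded variance, that work obtains the error $N^{-p/(3p-2)}$ from $N$ stochastic gradients, using batches of size $N^{2(p-1)/(3p-2)}$. At the Muon endpoint this is $N^{-1/3}$, the familiar rate of stochastic Frank–Wolfe [Hazan and Luo, 2016; Mokhtari et al., 2020]. These bounds suggest that Muon needs large batches and falls behind in long runs.

Less is known for nonsmooth losses, such as those of ReLU networks. Muon is an instance of follow-the-leader, which can have linear regret. Jiang et al. [2026] identify the resulting lack of a guarantee, and obtain one by replacing the polar factor with a smoothed map.

Both difficulties have the same origin. The polar factor is discontinuous, so the next direction may be strongly correlated with the latest gradient. This leads us to ask:

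> *Is this correlation a real cost of using a large $p$, or only a cost of the analysis?*

We show that its total over a run is small. Given its random sample, one step of the optimizer is a bijection of the weights and the momentum, and it scales volume by a known factor. The correlation terms form a martingale for the reversed process. Reversing time costs only the logarithm of a volume ratio, which is of order $D\log N$ for $D$ parameters.

**Contributions.** The optimization results hold for every norm and allow the noise to depend arbitrarily on the iterate.

1. We prove the last-iterate rate $\tilde O((D/N)^{1-1/r})$ for nonsmooth convex losses (Theorem 3.1). The schedule does not depend on the horizon or the tail index.
2. We prove convergence to Goldstein stationary points for nonconvex Lipschitz losses (Theorem 3.2). To our knowledge, these two theorems are the first guarantees for the exact Muon direction on general Lipschitz losses.
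3. For smooth convex losses we obtain the optimal stochastic exponent at every batch size (Theorem 3.3). Under sub-Gaussian noise the stochastic term is minimax optimal up to a logarithm, including its dimension dependence, for every $p\in[2,\infty]$.
4. We prove that fictitious play converges at the rate $O(\sqrt{D\log n/n})$ when a fair coin selects the player who moves (Theorem 3.4). Here $D$ is the number of pure strategies.

**Table 1.** Guarantees for unsmoothed updates with $r=2$, omitting logarithms and problem constants.

| Problem | Earlier guarantee | This paper | Added randomness |
|---|---|---|---|
| Smooth convex | $N^{-1/3}$ | $\sqrt{D/N}$ | initialization |
| Lipschitz convex | none known to us | $\sqrt{D/N}$ | initialization, one coin per step |
| Lipschitz nonconvex | none known to us | $D\delta^{-1}\epsilon^{-3}$ steps | initialization, stepsize |
| Fictitious play | $n^{-1/(D-2)}$ | $\sqrt{D/n}$ | order of play |

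## 2 Method

Fix a norm $\|\cdot\|$ on $\mathbb R^D$ with dual norm $\|\cdot\|_*$. Let
$$
\operatorname{lmo}(m)\in\arg\min_{\|u\|\le1}\langle m,u\rangle
$$
be a Borel selection with $\operatorname{lmo}(tm)=\operatorname{lmo}(m)$ for $t>0$. We study
$$
\begin{aligned}
m^{k+1}&=(1-\alpha_k)m^k+\alpha_kg^k,\\
u^{k+1}&=\operatorname{lmo}(m^{k+1}),\\
x^{k+1}&=(1-\lambda_k)x^k+\eta_ku^{k+1},
\end{aligned}\tag{M}
$$
where $g^k$ is a stochastic gradient at $x^k$ and $\alpha_k,\lambda_k\in[0,1)$ are deterministic.

If $\eta_k=\lambda_kR$, the iterates remain in $\mathcal K=\{x:\|x\|\le R\}$. Then (M) is Scion [Pethick et al., 2025]. It is also the SODA template studied by Pethick [2026], with the indicator of $\mathcal K$ as reference function and $\bar\alpha_k=\bar\lambda_k=0$.

**Initialization.** Fix $\rho\in(0,1]$, and let $G$ be the gradient bound in Assumption 1. We draw $x^0$ and $m^0$ independently and uniformly from
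$$
\{\|x\|\le\rho R\}\qquad\text{and}\qquad\{\|m\|_*\le\rho G\}.
$$
The perturbation can be tiny, since a small $\rho$ is penalized only through
$$
\ell:=\log\big(\mathrm e(n+2)/\rho\big),
$$
where $n$ is the number of iterations.

### 2.1 Norm choices

**Vector $\ell_\infty$ geometry.** Here $\operatorname{lmo}(m)=-\operatorname{sign}(m)$, and (M) is Signum [Bernstein et al., 2018] with weight decay.

**Schatten-$p$ geometry.** For $d_1\times d_2$ matrices, put $D=d_1d_2$, $d=\min\{d_1,d_2\}$ and $1/p+1/q=1$. If $m=U\operatorname{diag}(s)V^\top\ne0$ is a reduced SVD, then
$$
\operatorname{lmo}(m)=-U\operatorname{diag}(s^{q-1})V^\top/\|s\|_q^{q-1}.
$$
This is the dual map used by Pethick [2026], normalized to the unit sphere.

**Spectral geometry.** At $p=\infty$ we have $\operatorname{lmo}(m)=-UV^\top$, and (M) is Muon with heavy-ball momentum. For a network, take the maximum of the layerwise spectral norms. Then (M) acts on each layer separately, and $D$ is the total number of parameters.

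## 3 Analysis

Each oracle call uses a fresh independent sample $\xi$. All proofs are in Appendix A.

**Assumption 1 (Moments).** The oracle $g(x,\xi)$ is jointly measurable, with mean $\bar g(x)$. For some $r\in(1,2]$ and every feasible $x$,
$$
\mathbb E\|g(x,\xi)\|_*^r\le G^r,\qquad \mathbb E\|g(x,\xi)-\bar g(x)\|_*^r\le\sigma^r .
$$
The first bound implies the second with $\sigma=2G$.

**Assumption 2 (Convex).** The feasible set is $\mathcal K$, the function $f$ is convex on $\mathcal K$, and $\bar g(x)\in\partial f(x)$ for all $x\in\mathcal K$. We write $x^\star$ for a minimizer.

On convex problems we use the schedule
$$
\alpha_k=\lambda_k=\frac2{k+3},\qquad \eta_k=\lambda_kR.\tag{1}
$$
In the first result, a coin decides at each step whether a gradient enters the momentum.

**Theorem 3.1 (Convex losses).** *Suppose Assumptions 1 and 2 hold. Run (M) with (1) and $g^k=(1+c_k)g(x^k,\xi_k)$, where the $c_k$ are independent uniform signs. For every $n\ge1$,*
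$$
\mathbb E[f(x^n)-f(x^\star)]\le45\,GR\left(\frac{D\ell}{n}\right)^{1-1/r}.
$$

The method makes at most $n$ oracle calls, and the exponent is the same for all norms.

We next drop convexity. Let $\partial f$ be the Clarke subdifferential, and define the Goldstein stationarity measure
$$
\mathcal G_\delta(x):=\min\Big\{\|v\|_*:\ v\in\operatorname{conv}\textstyle\bigcup_{\|y-x\|\le\delta}\partial f(y)\Big\}.
$$

**Assumption 3 (Lipschitz).** The feasible set is $\mathbb R^D$. The function $f$ is $G$-Lipschitz and bounded below, and $\bar g=\nabla f$ almost everywhere.

**Theorem 3.2 (Nonconvex losses).** *Suppose Assumptions 1 and 3 hold. Run (M) with*
$$
g^k=g(x^k,\xi_k),\qquad \alpha_k=\alpha\in(0,\tfrac12],\qquad\lambda_k=0,\qquad\eta_k=\eta\tau_k,
$$
*where the $\tau_k$ are independent standard exponential variables. Initialize with $R=\eta$, and put $\Delta=\mathbb Ef(x^0)-\inf f$. For all $\delta>0$ and $n\ge1$,*
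$$
\frac1n\sum_{k=1}^n\mathbb E\,\mathcal G_\delta(x^k)\le\frac{\Delta}{\eta n}+\frac{3G}{\alpha n}+2G\mathrm e^{-\alpha\delta/\eta}+26G\left(2D\alpha+\frac{2D\ell}n\right)^{1-1/r}.
$$

For $\epsilon\in(0,G]$, choose
$$
\alpha=\frac1{4D}\Big(\frac{\epsilon}{104G}\Big)^{r/(r-1)},\qquad \eta=\frac{\alpha\delta}{\log(8G/\epsilon)}.
$$
Each of the four terms is then at most $\epsilon/4$ once
$$
n\ge\frac1\alpha\left(\frac{4\Delta\log(8G/\epsilon)}{\delta\epsilon}+\frac{12G}\epsilon+\ell\right).
$$
For $r=2$ this is $\tilde O\big(DG^2(\Delta+G\delta)\,\delta^{-1}\epsilon^{-3}\big)$. The powers of $\delta$ and $\epsilon$ are those of the optimal dimension-free Euclidean rate [Cutkosky et al., 2023].

**Why reversing time helps.** The proofs reduce to bounding sums of $\langle\zeta^k,u^{k+1}\rangle$, where $\zeta^k$ is centered noise drawn at step $k$. These terms are not martingale differences, because $u^{k+1}$ is computed from $\zeta^k$.

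Now start from $(x^{k+1},m^{k+1})$ and undo the step. We recover $u^{k+1}$ and $x^k$ before the gradient sample is used, so in this direction the same terms are martingale differences. Lemma A.1 compares the two directions. It needs no continuity of the oracle or of $\operatorname{lmo}$.

### 3.1 Batch size under smoothness

For smooth losses the coin is unnecessary, and the noise level $\sigma$ replaces $G$. We also consider lighter tails.

**Assumption 4 (Sub-Gaussian noise).** For all feasible $x$ and all $u$,
$$
\mathbb E\exp\langle g(x,\xi)-\bar g(x),u\rangle\le\exp(\varsigma^2\|u\|^2/2).
$$

**Theorem 3.3 (Smooth convex losses).** *Suppose Assumptions 1 and 2 hold, $\bar g=\nabla f$, and $f$ is $L$-smooth on $\mathcal K$ with respect to $\|\cdot\|$. Run (M) with (1), where $g^k$ averages $B$ oracle calls at $x^k$. Put $N=nB$ and $\bar\Delta=\mathbb Ef(x^0)-f(x^\star)+2\rho GR$. For all $n,B\ge1$,*
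$$
\mathbb E[f(x^n)-f(x^\star)]\le\frac{2\bar\Delta}{n^2}+\frac{8LR^2}{n}+20\,\sigma R\left(\frac{D\ell}N\right)^{1-1/r}.
$$
*Under Assumption 4, the last term can be replaced by $6\varsigma R\sqrt{D\ell/N}$.*

Apart from the logarithm, the stochastic term depends on $n$ and $B$ only through their product.

### 3.2 Fictitious play

Frank–Wolfe methods can be viewed as best-response dynamics in a zero-sum game [Abernethy and Wang, 2017]. Our argument also applies to the classical dynamics of this kind.

Let $P\in[-1,1]^{d_1\times d_2}$ be a payoff matrix, and in this subsection put $D=d_1+d_2$. The vectors $v\in\mathbb N^{d_1}$ and $w\in\mathbb N^{d_2}$ count past plays and start at zero. Fix arbitrary best-response maps
$$
i(w)\in\arg\max_i(Pw)_i,\qquad j(v)\in\arg\min_j(v^\top P)_j .
$$
In each round a fair coin selects one player. The row player increases $v_{i(w)}$ by one, or the column player increases $w_{j(v)}$ by one. Let $\hat v,\hat w$ be the empirical strategies after $n$ rounds, chosen arbitrarily for a player who has not moved.

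**Theorem 3.4 (Karlin's rate in random order).** *For all $n\ge1$ and $t>0$, with probability at least $1-3\mathrm e^{-t}$,*
$$
\max_i(P\hat w)_i-\min_j(\hat v^\top P)_j\le6\sqrt{\frac{D\log(n+1)+t}{n}}.
$$

Neither the payoffs nor the initial state are perturbed, and every move is an exact best response.

## 4 Regimes

### 4.1 Optimality of the stochastic terms

The following lower bounds use standard constructions [Nemirovski and Yudin, 1983]. We include proofs to make the dimension dependence explicit.

**Proposition 4.1.** *Consider any method that makes $N$ oracle calls and returns a point of $\mathcal K$.*

*(a) For the $\ell_\infty$ norm and $N\ge D$, there are a linear loss and an oracle satisfying Assumption 1 with $\sigma=2G$ for which the expected error is at least $\frac12GR\,(D/(2N))^{1-1/r}$.*

*(b) For the Schatten-$p$ norm with $p\in[2,\infty]$, there are a linear loss and a Gaussian oracle satisfying Assumption 4 for which the expected error is at least $c\,\varsigma R\sqrt{D/N}$. Here $c>0$ is an absolute constant.*

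By (a), Theorem 3.1 is minimax optimal on the cube up to the logarithm. By (b), so is the sub-Gaussian term of Theorem 3.3 on every Schatten-$p$ ball with $p\ge2$.

### 4.2 Choosing $p$ under spectral smoothness

Let $f$ be $L$-smooth in the spectral norm, with a global minimizer of spectral norm at most $R$. Let the noise have Frobenius variance at most $\sigma_2^2$. Put $A=LR^2$ and $S=\sigma_2R$. The stochastic terms compared by Pethick [2026] are
$$
p=2:\quad S\sqrt{d/N},\qquad\qquad p\to\infty:\quad A^{1/3}S^{2/3}(d/N)^{1/3}.
$$

Suppose first that the noise $\zeta$ is spread over all directions, in the sense that
$$
\mathbb E\exp\langle\zeta,U\rangle\le\exp\big(\sigma_2^2\|U\|_F^2/(2D)\big).
$$
Then Assumption 4 holds for the spectral norm with $\varsigma=\sigma_2\sqrt{d/D}$. If $\rho G\le LR$, Theorem 3.3 gives Muon the guarantee
$$
\boxed{\ \mathbb E[f(x^n)-f(x^\star)]\lesssim\frac{AB}{N}+S\sqrt{\frac{d\ell}N}.\ }
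$$
Up to $\sqrt\ell$, this matches both the stochastic term for $p=2$ and the lower bound, for every batch size $1\le B\lesssim(S/A)\sqrt{dN}$. For such noise, a switch to a smaller $p$ can gain at most a logarithmic factor in the stochastic term. Batches of size $N^{2/3}$ are not needed.

For arbitrary noise of variance $\sigma_2^2$, the stochastic term is $O(S\sqrt{dD\ell/N})$. The exponent of $N$ remains optimal, and the possible cost of using Muon is a dimension factor.

**Limitations.**

- Under moment assumptions alone, our bounds for Muon involve the parameter count $D$. Smoothed methods achieve bounds involving the rank $d$ [Jiang et al., 2026]. We do not know whether this gap is necessary.
- Nesterov momentum and primal extrapolation can destroy invertibility, and are not covered.
- We do not prove that the added randomness is necessary in Theorems 3.1–3.3.
- We obtain no acceleration. The deterministic comparison of Pethick [2026] in favor of small $p$ is unaffected.

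## 5 Related work

The deterministic part of Theorem 3.3 is the known analysis of Frank–Wolfe with averaged gradients [Abernethy and Wang, 2017; Li et al., 2021]. The rate $N^{-1/2}$ is attainable with linear minimization oracles by other algorithms, using inner loops [Lan and Zhou, 2016] or variance reduction under stronger assumptions on the samples [Zhang et al., 2020]. Theorem 3.1 uses double averaging [Nesterov and Shikhman, 2015; Cutkosky, 2019] and the be-the-leader inequality [Kalai and Vempala, 2005]. Those works obtain stability from a regularizer, a no-regret learner, or a perturbation that grows with the horizon.

For smooth nonconvex losses, complexity bounds for Muon are given by Hübler et al. [2026], Zhang and Lin [2026], and Tao et al. [2026]. Yang et al. [2026] study spectral descent, the momentum-free method, on nonsmooth problems. Sign descent can fail on convex Lipschitz functions [Karimireddy et al., 2019], as can deterministic Muon with fixed momentum [Parshakova et al., 2026]. There is no conflict with our results, which randomize the method and let the momentum horizon grow with the accuracy. The exponential stepsize in Theorem 3.2 is due to Zhang and Cutkosky [2024]. We apply their identity in reversed time.

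Robinson [1951] proved that fictitious play converges, and Shapiro [1958] extracted the rate $n^{-1/(D-2)}$. Karlin [1959] conjectured $n^{-1/2}$. The conjecture holds for diagonal games with lexicographic tie-breaking [Abernethy et al., 2021]. It fails under adversarial tie-breaking [Daskalakis and Pan, 2014], and even without it [Wang, 2025]. These counterexamples use a deterministic order of play. Li and Tewari [2018] study a different randomization, in which the history is resampled in every round.

Maclaurin et al. [2015] used the reversibility of momentum SGD to compute hypergradients. Lemma A.1 is a change-of-variables argument of the kind behind fluctuation theorems in statistical physics [Jarzynski, 1997]. Its use here is related to forward–backward martingale decompositions [Lyons and Zheng, 1988] and to information bounds on selection bias [Russo and Zou, 2016]. Our contribution is to derive convergence rates for unregularized best-response methods from it.

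## 6 Conclusion

With light randomization, the choice of norm does not affect the stochastic exponent of (M), and convergence requires neither smoothness nor large batches. The reason is that the update contracts volume slowly, which limits its total correlation with the noise. Two questions remain: whether the rank can replace the parameter count for Muon under arbitrary noise, and whether a similar argument covers Nesterov momentum.

## A Proofs

### A.1 Preliminaries

In the constrained case we set $g(x,\xi)=0$ for $x\notin\mathcal K$. This defines (M) on all of $\mathbb R^{2D}$ without changing its iterates.

For a norm on $\mathbb R^D$ with unit ball $\mathcal B$, and for $a>0$,
$$
\int\mathrm e^{-D\|x\|/a}\,dx=D!\,(a/D)^D\operatorname{vol}(\mathcal B)\le\operatorname{vol}(a\mathcal B).\tag{2}
$$

Let $\zeta$ be centered with $\mathbb E\|\zeta\|_*^r\le\sigma^r$. For $\theta>0$, put $\tilde\zeta=\zeta\mathbf 1\{\|\zeta\|_*\le\theta\}$ and $\zeta'=\tilde\zeta-\mathbb E\tilde\zeta$. Then
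$$
\|\zeta'\|_*\le2\theta,\qquad\mathbb E\|\tilde\zeta\|_*^2\le\sigma^r\theta^{2-r},\qquad\mathbb E\|\zeta-\zeta'\|_*\le2\sigma^r\theta^{1-r}.\tag{3}
$$
The last bound holds because $\zeta-\zeta'$ is the centered version of $\zeta\mathbf 1\{\|\zeta\|_*>\theta\}$.

### A.2 Technical lemmas

**Lemma A.1 (Time reversal).** *Let $(\mathcal S,\mu)$ be a $\sigma$-finite measure space. Let $s^0,\omega_0,\omega_1,\dots$ be independent, where $s^0$ has $\mu$-density at most $C$. Let $s^{k+1}=T_k(s^k,\omega_k)$, where the $T_k$ are measurable and*
$$
\int\varphi(T_k(s,\omega))\,d\mu(s)\le J_k\int\varphi\,d\mu
$$
*for all $\omega$ and all measurable $\varphi\ge0$. Let the measurable functions $F_k$ satisfy*
$$
\mathbb E\,\mathrm e^{F_k(s,\omega_k)}\le1\quad\text{for $\mu$-almost every fixed }s.\tag{4}
$$
*Put $W_n=\sum_{k<n}F_k(s^{k+1},\omega_k)$. Then, for all measurable $\varphi\ge0$,*
$$
\mathbb E\big[\mathrm e^{W_n}\varphi(s^n)\big]\le C\Big(\prod_{k<n}J_k\Big)\int\varphi\,d\mu .
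$$

Note that $F_k$ is evaluated at the state *after* $\omega_k$ has been used.

*Proof.* The case $n=0$ is the density bound. Assume the claim for $n$, and define
$$
\tilde\varphi(s)=\mathbb E\big[\mathrm e^{F_n(T_n(s,\omega_n),\omega_n)}\varphi(T_n(s,\omega_n))\big].
$$
Since $\omega_n$ is independent of $(W_n,s^n)$,
$$
\mathbb E[\mathrm e^{W_{n+1}}\varphi(s^{n+1})]=\mathbb E[\mathrm e^{W_n}\tilde\varphi(s^n)].
$$
By Tonelli's theorem, the assumption on $T_n$, and (4),
$$
\int\tilde\varphi\,d\mu\le J_n\,\mathbb E\int\mathrm e^{F_n(s,\omega_n)}\varphi(s)\,d\mu(s)\le J_n\int\varphi\,d\mu .
$$
Apply the induction hypothesis to $\tilde\varphi$. ∎

For (M), let $s^k=(x^k,m^k)$, let $\mu$ be Lebesgue measure, and let $\omega_k$ collect the samples, coin and stepsize drawn at step $k$.

**Lemma A.2 (Cost of reversal).** *Run (M) for $n$ steps, and suppose $\mathbb E\|x^n\|\le R'$ and $\mathbb E\|m^n\|_*\le G$. If the $F_k$ satisfy (4) and $W_n$ is integrable, then*
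$$
\mathbb EW_n\le\Lambda_n:=D\left(2+\log\frac{R'}{\rho^2R}+\sum_{k<n}\log\frac1{(1-\alpha_k)(1-\lambda_k)}\right).
$$

*Proof.* Fix $\omega_k$, so that $g^k$ is a function of $x$. The step is the composition of
$$
(x,m)\mapsto\big(x,(1-\alpha_k)m+\alpha_kg^k(x)\big)
$$
and
$$
(x,m)\mapsto\big((1-\lambda_k)x+\eta_k\operatorname{lmo}(m),m\big).
$$
Each map fixes one variable and acts on the other by a dilation and a translation. Integrating first in the variable that moves shows that Lemma A.1 applies with $J_k=((1-\alpha_k)(1-\lambda_k))^{-D}$.

Take $\varphi(x,m)=\exp(-D\|x\|/R'-D\|m\|_*/G)$. By (2) and the initialization,
$$
C\int\varphi\,d\mu\le\big(R'/(\rho^2R)\big)^D.
$$
By Jensen's inequality, $\mathbb EW_n-2D\le\log\mathbb E[\mathrm e^{W_n}\varphi(s^n)]$. The claim now follows from Lemma A.1. ∎

In Theorems 3.1–3.3, $m^n$ is a convex combination of vectors whose expected dual norm is at most $G$. Hence $\mathbb E\|m^n\|_*\le G$.

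Under (1) we take $R'=R$. Since $\prod_{k<n}(1-\alpha_k)^{-1}=(n+1)(n+2)/2$, we get
$$
\Lambda_n\le\Lambda_{n+1}\le D\big(2+2\log(1/\rho)+4\log(n+2)\big)\le4D\ell.\tag{5}
$$
In Theorem 3.2 we take $R'=(n+1)\eta$. Since $-\log(1-\alpha)\le2\alpha$, we get
$$
\Lambda_n\le2D\ell+2D\alpha n.\tag{6}
$$

**Lemma A.3 (Correlation with the noise).** *In the setting of Lemma A.2, suppose step $k$ draws i.i.d. samples $\xi_{k,1},\dots,\xi_{k,B}$, independently of $\eta_k$. Suppose $\zeta(x,\xi)$ is centered with $\mathbb E\|\zeta(x,\xi)\|_*^r\le\sigma^r$ for each $x$. Put $\zeta^k=\frac1B\sum_i\zeta(x^k,\xi_{k,i})$ and $N=nB$. For deterministic $b_k\in[-1,1]$ and any positive $\Lambda\ge\Lambda_n$,*
$$
\frac1n\,\mathbb E\sum_{k<n}b_k\langle\zeta^k,u^{k+1}\rangle\le5\sigma(\Lambda/N)^{1-1/r}.
$$
*If $\zeta$ is sub-Gaussian as in Assumption 4, the bound $\varsigma\sqrt{2\Lambda/N}$ also holds.*

*Proof.* For a state $s=(x',m')$, define
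$$
u=\operatorname{lmo}(m'),\qquad x=\frac{x'-\eta_ku}{1-\lambda_k}.
$$
For fixed $s$, these do not depend on the samples $\xi_{k,i}$. At $s=s^{k+1}$ they equal $u^{k+1}$ and $x^k$.

In the sub-Gaussian case, for $t>0$ the functions
$$
F_k=tb_k\sum_i\langle\zeta(x,\xi_{k,i}),u\rangle-\frac{Bt^2\varsigma^2}2
$$
satisfy (4). Apply Lemma A.2 and divide by $tN$. This bounds the average by $\Lambda/(tN)+t\varsigma^2/2$, and optimizing $t$ gives the claim.

In the moment case we may assume $\sigma>0$. Truncate $\zeta(x,\cdot)$ as in (3), separately for each $x$, and take $t=1/(2\theta)$. The variable $tb_k\langle\zeta',u\rangle$ is centered, bounded by one, and has variance at most $t^2\sigma^r\theta^{2-r}$. Since $\mathrm e^y\le1+y+y^2$ for $|y|\le1$, the functions
$$
F_k=tb_k\sum_i\langle\zeta'(x,\xi_{k,i}),u\rangle-Bt^2\sigma^r\theta^{2-r}
$$
satisfy (4). By Lemma A.2, the truncated noise contributes at most $2\theta\Lambda/N+\frac12\sigma^r\theta^{1-r}$.

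The remainder contributes at most $2\sigma^r\theta^{1-r}$, by (3) and the independence of $x^k$ and $\xi_{k,i}$. Choose $\theta=\sigma(N/\Lambda)^{1/r}$. ∎

### A.3 Convex theorems

Write
$$
A_k=\tfrac{(k+1)(k+2)}2,\qquad a_k=A_{k+1}-A_k=k+2,\qquad z^k=R\operatorname{lmo}(m^k),
$$
and $\Delta_k=f(x^k)-f(x^\star)$. Under (1) we have $\alpha_k=\lambda_k=a_k/A_{k+1}$, so
$$
A_{k+1}m^{k+1}=A_km^k+a_kg^k,\qquad A_{k+1}x^{k+1}=A_kx^k+a_kz^{k+1}.
$$

Let $V_k=\max_{z\in\mathcal K}\langle A_km^k,x^\star-z\rangle\ge0$. The maximum is attained at $z^k$. Evaluating $V_{k+1}$ at $z^{k+1}$ gives $V_{k+1}\le V_k-a_k\langle g^k,z^{k+1}-x^\star\rangle$. Summing yields the be-the-leader inequality
$$
\sum_{k<n}a_k\langle g^k,z^{k+1}-x^\star\rangle\le V_0\le2\rho GR\qquad\text{for every }n.\tag{7}
$$

**Proof of Theorem 3.1.** For $k\ge1$, the subgradient inequality at $x^k$ gives
$$
\begin{aligned}
A_k\Delta_k-A_{k-1}\Delta_{k-1}
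&\le\big\langle\bar g(x^k),\,a_{k-1}(x^k-x^\star)+A_{k-1}(x^k-x^{k-1})\big\rangle\\
&=a_{k-1}\langle\bar g(x^k),z^k-x^\star\rangle .
\end{aligned}
$$
Put $y_k=\mathbb E\langle\bar g(x^k),z^k-x^\star\rangle$. We have $|y_k|\le2GR$, $\Delta_0\le2GR$, $a_0=2$ and $a_{k-1}=a_k-1$. Therefore
$$
A_n\mathbb E\Delta_n\le\sum_{k=0}^na_ky_k+(2n+6)GR.\tag{8}
$$

If $c_k=-1$, then $m^{k+1}$ is a positive multiple of $m^k$, so $z^{k+1}=z^k$. Since $c_k$ is independent of $(x^k,m^k,\xi_k)$,
$$
\begin{aligned}
y_k&=\mathbb E\big[(1-c_k)\langle g(x^k,\xi_k),z^{k+1}-x^\star\rangle\big]\\
&=\mathbb E\langle g^k,z^{k+1}-x^\star\rangle-2R\,\mathbb E\langle c_kg(x^k,\xi_k),u^{k+1}\rangle .
\end{aligned}
$$

Multiply by $a_k$ and sum over $k=0,\dots,n$. Bound the first terms by (7). For the second terms, apply Lemma A.3 over $n+1$ steps, with sample $(c,\xi)$, centered noise $c\,g(x,\xi)$, and $b_k=-a_k/(n+2)$. By (5),
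$$
\sum_{k=0}^na_ky_k\le2GR+10(n+1)(n+2)\,GR\,(4D\ell/n)^{1-1/r}.
$$

Insert this into (8) and divide by $A_n$. Using $(2n+8)/A_n\le5/n$ and $4^{1-1/r}\le2$, we obtain
$$
\mathbb E\Delta_n\le\frac{5GR}n+40\,GR\,(D\ell/n)^{1-1/r}.
$$
Finally, $1/n\le(D\ell/n)^{1-1/r}$. ∎

**Proof of Theorem 3.3.** Smoothness, convexity and $\|z^{k+1}-x^k\|\le2R$ give
$$
\Delta_{k+1}\le(1-\lambda_k)\Delta_k+\lambda_k\langle\nabla f(x^k),z^{k+1}-x^\star\rangle+2LR^2\lambda_k^2 .
$$
Multiply by $A_{k+1}$, use $A_{k+1}\lambda_k^2\le2$, and sum over $k<n$. Put $\zeta^k=g^k-\nabla f(x^k)$, so that $\mathbb E\langle\zeta^k,x^\star\rangle=0$. By (7),
$$
A_n\mathbb E\Delta_n\le\bar\Delta+4nLR^2-R\,\mathbb E\sum_{k<n}a_k\langle\zeta^k,u^{k+1}\rangle .
$$

Apply Lemma A.3 with $b_k=-a_k/(n+1)$ and $\Lambda=4D\ell$, and divide by $A_n\ge n(n+1)/2$. The noise contributes at most $10\sigma R(4D\ell/N)^{1-1/r}$. Under Assumption 4 it contributes at most $2\varsigma R\sqrt{8D\ell/N}$. Both claims follow. ∎

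### A.4 Nonconvex theorem

**Proof of Theorem 3.2.** Put $\kappa=2D\alpha+2D\ell/n$, so that $\Lambda_n\le\kappa n$ by (6). Since $\mathcal G_\delta\le G$, we may assume $\kappa\le1$.

Lemma A.1 with $F_k=0$ shows that every $s^k$ has a density. By Rademacher's theorem, $f$ is almost surely differentiable at every $x^k$, with gradient $\bar g(x^k)$. Write $\zeta^k=g^k-\bar g(x^k)$.

*Step 1: the linearization error.* Define
$$
Y_k=\frac{f(x^{k+1})-f(x^k)}\eta-\langle\bar g(x^k),u^{k+1}\rangle .
$$
Then $Y_k=Y(s^{k+1},\tau_k)$, where for $s=(x',m')$ and $u=\operatorname{lmo}(m')$ we set
$$
Y(s,\tau)=\frac{f(x')-f(x'-\eta\tau u)}\eta-\psi(\tau),\qquad\psi(a)=\langle\bar g(x'-\eta au),u\rangle .
$$

By Fubini's theorem, for almost every $s$ the gradient of $f$ exists and equals $\bar g$ at $x'-\eta au$ for almost every $a>0$. For such $s$, absolute continuity along the ray gives
$$
Y(s,\tau)=\int_0^\tau\psi(a)\,da-\psi(\tau).
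$$
For a standard exponential $\tau$, both terms have expectation $\int_0^\infty\mathrm e^{-a}\psi(a)\,da$. Thus $\mathbb EY(s,\tau)=0$.

We also have $|Y|\le G(1+\tau)$. Using $\mathrm e^y\le1+y+\frac12y^2\mathrm e^{|y|}$, for $0<t\le1/(2G)$ we get
$$
\mathbb E\,\mathrm e^{tY(s,\tau)}\le1+\frac{t^2G^2}2\int_0^\infty(1+a)^2\mathrm e^{(1-a)/2}\,da=1+13\sqrt{\mathrm e}\,t^2G^2\le\mathrm e^{22t^2G^2}.
$$
So $F_k=tY-22t^2G^2$ satisfies (4). Lemma A.2 with $t=\sqrt\kappa/(5G)$ gives
$$
\frac1n\,\mathbb E\sum_{k<n}Y_k\le\frac\kappa t+22tG^2\le10G\sqrt\kappa\le10G\kappa^{1-1/r}.\tag{9}
$$

*Step 2: the momentum is small on average.* Since $\langle m^{k+1},u^{k+1}\rangle=-\|m^{k+1}\|_*$,
$$
\alpha\langle g^k,u^{k+1}\rangle\le-\|m^{k+1}\|_*+(1-\alpha)\|m^k\|_* .
$$
Summing gives $\sum_{k<n}\langle g^k,u^{k+1}\rangle\le G/\alpha-\sum_{k=1}^n\|m^k\|_*$. By the definition of $Y_k$,
$$
\frac{f(x^n)-f(x^0)}\eta=\sum_{k<n}\Big(Y_k+\langle g^k,u^{k+1}\rangle-\langle\zeta^k,u^{k+1}\rangle\Big).
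$$
The expectation of the left side is at least $-\Delta/\eta$. Use (9), and Lemma A.3 with $\sigma=2G$ and $b_k=-1$, to obtain
$$
\frac1n\sum_{k=1}^n\mathbb E\|m^k\|_*\le\frac\Delta{\eta n}+\frac G{\alpha n}+20G\kappa^{1-1/r}.\tag{10}
$$

*Step 3: from momentum to stationarity.* Fix $k\ge1$, and put $w_j=\alpha(1-\alpha)^{k-1-j}$ for $j<k$. Then
$$
m^k=\Big[(1-\alpha)^km^0+\sum_{j<k}w_j\nabla f(x^j)\Big]+\sum_{j<k}w_j\zeta^j .
$$
The bracket is a convex combination. In it, substitute $\nabla f(x^k)$ for $m^0$ and for each $\nabla f(x^j)$ with $\|x^j-x^k\|>\delta$. The resulting vector is admissible in the definition of $\mathcal G_\delta(x^k)$. Hence
$$
\mathcal G_\delta(x^k)\le\|m^k\|_*+\Big\|\sum_jw_j\zeta^j\Big\|_*+2G(1-\alpha)^k+2G\sum_jw_j\mathbf 1\{\|x^j-x^k\|>\delta\}.\tag{11}
$$

For the second term, John's theorem provides a Euclidean norm with $\|v\|_*\le|v|\le\sqrt D\|v\|_*$. Truncate each $\zeta^j$ as in (3), conditionally on the past, at $\theta=\sigma(D\alpha)^{-1/r}$ with $\sigma=2G$. The truncated terms are martingale differences, and so are orthogonal for the Euclidean norm. Since $\sum_jw_j\le1$ and $\sum_jw_j^2\le\alpha$,
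$$
\mathbb E\Big\|\sum_jw_j\zeta^j\Big\|_*\le\sqrt{D\alpha\sigma^r\theta^{2-r}}+2\sigma^r\theta^{1-r}=3\sigma(D\alpha)^{1-1/r}\le6G\kappa^{1-1/r}.
$$

For the last term, $\|x^j-x^k\|\le\eta(\tau_j+\dots+\tau_{k-1})$. A sum of an independent $\mathrm{Geometric}(\alpha)$ number of standard exponentials is exponential with rate $\alpha$. The last sum in (11) therefore has expectation at most $\mathrm e^{-\alpha\delta/\eta}$.

Average (11) over $k$, and use (10) and $\sum_{k\ge1}(1-\alpha)^k\le1/\alpha$. ∎

### A.5 Fictitious play

**Proof of Theorem 3.4.** For $s=(v,w)$, define
$$
\Psi(s)=\max_i(Pw)_i-\min_j(v^\top P)_j,\qquad\psi(s)=P_{i(w),j(v)}.
$$
Let $c_k=1$ if the column player moves in round $k$, and $c_k=-1$ otherwise.

If $c_k=1$, then $v^{k+1}=v^k$. Evaluating at the index $i(w^{k+1})$ gives
$$
\max_i(Pw^{k+1})_i\le\max_i(Pw^k)_i+\psi(s^{k+1}).
$$
If $c_k=-1$, then $w^{k+1}=w^k$. Evaluating at the index $j(v^{k+1})$ gives
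$$
\min_j((v^{k+1})^\top P)_j\ge\min_j((v^k)^\top P)_j+\psi(s^{k+1}).
$$
Since $\Psi(s^0)=0$, the two cases together yield
$$
\Psi(s^n)\le\sum_{k<n}c_k\psi(s^{k+1}).
$$

For either value of the coin, the update is injective, because the increment is determined by the vector that does not change. Lemma A.1 thus applies with counting measure and $C=J_k=1$. As $|\psi|\le1$, the functions $F_k(s,c)=ac\,\psi(s)-a^2/2$ satisfy (4) for every $a>0$.

Let $\varphi$ be the indicator of the states with total count $n$. There are at most $(n+1)^D$ of these, so
$$
\mathbb E\exp\big(a\Psi(s^n)-na^2/2\big)\le(n+1)^D .
$$
Markov's inequality, with the best $a$, gives
$$
\Psi(s^n)\le\sqrt{2n(D\log(n+1)+t)}
$$
with probability at least $1-\mathrm e^{-t}$.

Let $n_1$ and $n_2$ be the numbers of row and column moves. Then $\Psi(s^n)=n_2\max_i(P\hat w)_i-n_1\min_j(\hat v^\top P)_j$. The payoffs lie in $[-1,1]$, so the duality gap is at most $\frac2n(\Psi(s^n)+|n_1-n_2|)$. By Hoeffding's inequality, $|n_1-n_2|\le\sqrt{2nt}$ with probability at least $1-2\mathrm e^{-t}$. The claim follows from $4\sqrt2\le6$. ∎

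### A.6 Lower bounds

**Proof of Proposition 4.1.** In both parts the oracle ignores the query point. It suffices to bound the error averaged over a random instance.

(a) Let $s$ be uniform on $\{\pm1\}^D$, and put $\pi=D/(2N)$ and $M=G\pi^{-1/r}$. With probability $\pi$ the oracle returns $Ms_i\mathbf e_i$ for a uniform index $i$, and otherwise it returns zero. Its $r$-th moment is $G^r$, and it is unbiased for $f(x)=\frac{\pi M}D\langle s,x\rangle$.

The error at $x\in\mathcal K$ is $\frac{\pi M}D\sum_i(s_ix_i+R)$, a sum of nonnegative terms. Each index is never observed with probability at least $1-N\pi/D=\frac12$. On that event $s_i$ is independent of the output, so the corresponding term has mean $R$. The expected error is therefore at least $\pi MR/2$.

(b) Assume $d=d_1\le d_2$. Let $Z$ be a uniform sign matrix, and let $C_1\ge1$ be an absolute constant with $\mathbb E\|Z\|_\infty\le C_1\sqrt{d_2}$ [Vershynin, 2018, Sec. 4.4]. Put
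$$
\nu=\varsigma d^{1/p-1/2},\qquad b=\frac1{2\sqrt2\,C_1},\qquad a=\frac{b\nu}{\sqrt N}.
$$
Take $f(X)=a\langle Z,X\rangle$, with independent $\mathcal N(0,\nu^2)$ noise in each gradient entry. Assumption 4 holds because $\|U\|_F\le d^{1/2-1/p}\|U\|_p$.

Let $\hat Z$ be the posterior mean of $Z$ given the $N$ samples. Every output in $\mathcal K$ has expected error at least $aR(\mathbb E\|Z\|_q-\mathbb E\|\hat Z\|_q)$.

Each entry of $\hat Z$ has the form $\tanh(b(bZ_{ij}+\gamma))$ with $\gamma$ standard normal, so its second moment is at most $2b^2$. Consequently,
$$
\mathbb E\|\hat Z\|_q\le d^{1/2-1/p}\,\mathbb E\|\hat Z\|_F\le\frac{d^{1/2-1/p}\sqrt D}{2C_1}.
$$
On the other hand, $D=\langle Z,Z\rangle\le\|Z\|_q\,d^{1/p}\|Z\|_\infty$. Jensen's inequality then gives $\mathbb E\|Z\|_q\ge d^{1/2-1/p}\sqrt D/C_1$. The expected error is thus at least $\frac b{2C_1}\,\varsigma R\sqrt{D/N}$. ∎
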